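# Convergence of Latent Maximum Entropy Training Characterizes Relative Entropy Among Smooth Rules on Six or More Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent maximum entropy training alternates between completing the data by Bayes' rule and maximizing entropy. We ask which other entropies could be used. On a finite space with at least six outcomes, we prove that minimum relative entropy is the only smooth rule with positive definite derivative for which training, with exact M steps, always drives the constraint violation to zero. Every other such rule has cycles of every sufficiently large period on data that its model fits exactly. The characterization fails on three, four and five outcomes. If we require linear stability of the true distribution instead, the sharp threshold is four.

## 1 Introduction

The latent maximum entropy (LME) principle of Wang, Rosenfeld, Zhao and Schuurmans [12] requires a model to match the feature expectations of data that the model itself has completed. Its training algorithm, LME-EM, completes the data, solves an ordinary maximum entropy problem, and repeats. Both the constraints and the algorithm make sense for any entropy. The convergence proof, however, uses a coincidence noted in [12]: with Shannon's entropy, the iteration is an EM algorithm [6]. Is this coincidence necessary for convergence?

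The usual justifications of Shannon's entropy rest on axioms about subsets and independent systems [3, 10]. What these axioms exclude is disputed, since under one reading they admit all Rényi entropies [8, 11]. Bregman versions of LME and EM have been studied through alternating minimization [7, 13], a method that applies when both steps are projections for the same divergence [4]. It is also known that completing the data and matching moments reproduces EM in exponential families [5]. These results on algorithms give sufficient conditions for convergence. We prove a converse, which yields a characterization of relative entropy with no axiom about subsets or independence.

We work on one fixed space of $n$ outcomes, with exact M steps. The inference rule must be continuously differentiable with positive definite derivative. It need not be symmetric or separable, or even arise from maximizing a function. We first show that for $n\ge4$ every rule other than minimum relative entropy can be repelled by the true distribution. We then show that for $n\ge6$ every such rule can cycle. Finally, for $3\le n\le5$, we construct other entropies for which the constraint violation always tends to zero.

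## 2 Motivation

The simplest alternative to Shannon's entropy is the quadratic entropy $-\frac12\sum_xp(x)^2$. It has the same maximizers as the Rényi and Tsallis entropies of order two.

**Example:** There are six outcomes, and the observer cannot distinguish the first three. In 183 trials this group occurs 62 times, and the other outcomes occur 50, 61 and 10 times. The features are

$$f_1=(1,-2,2,0,0,0),\qquad f_2=(0,1,1,0,1,0),\qquad f_3=(0,1,2,0,0,1).$$

The distribution $p^*=(60,1,1,50,61,10)/183$ fits the data exactly. It also maximizes quadratic entropy given its feature expectations, because $183p^*=50+10f_1+11f_2-40f_3$.

One would expect training started near $p^*$ to approach it. In fact, as we show in Section 7, every other sufficiently close completion of the data circles $p^*$ forever. We will see that no smooth change of entropy removes all failures of this kind, short of returning to relative entropy.

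## 3 The Training Algorithm for a General Rule

Let $\mathcal X=\{1,\dots,n\}$. The observation $Y=Y(X)$ partitions $\mathcal X$ into blocks $y$. For a vector $k$, write $k(y)=\sum_{x\in y}k(x)$ and $k_Y=(k(y))_y$. A *problem* consists of a partition, features $f=(f_1,\dots,f_N)$, and a positive distribution $\tilde p$ on the blocks. We take the features to be linearly independent modulo constants.

A positive model $p$ completes the data to $E(p)(x)=\tilde p(y)p(x|y)$, for $x\in y$. The LME constraints are

$$\mathbb E_pf=\mathbb E_{E(p)}f. \tag{1}$$

We call $p$ *feasible* if (1) holds, and call the difference of the two sides its *residual*.

Let $\mathcal T$ be the space of vectors with sum zero. Its dual $\mathcal T^*$ consists of functions modulo constants, with $\langle g,k\rangle=\sum_xg(x)k(x)$. Put

$$\mathcal F=\operatorname{span}(1,f_1,\dots,f_N),\qquad \mathcal N=\{k:\langle g,k\rangle=0\text{ for all }g\in\mathcal F\},\qquad \mathcal E=\{k:k_Y=0\}.$$

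Then $\dim\mathcal N=n-1-N$, and every subspace of $\mathcal T$ is $\mathcal N$ for some features. We write $\|\cdot\|$ for the $\ell_1$ norm, $D$ for relative entropy, and $d_{ij}=\delta_i-\delta_j$.

A *rule* is a $C^1$ map $u$ from positive distributions to $\mathcal T^*$ whose derivative $K_p:\mathcal T\to\mathcal T^*$ satisfies $\langle K_pk,k\rangle>0$ for $k\ne0$. Given complete data $r$, it selects the positive distribution $p=M(r)$ with

$$p-r\in\mathcal N,\qquad u(p)\in\mathcal F. \tag{2}$$

There is at most one such $p$, since $\langle u(p+sk),k\rangle$ is strictly increasing in $s$. Every $C^2$ entropy $H$ with negative definite Hessian gives a rule $u=-\nabla H$, and (2) is then the Lagrange condition for maximizing $H$.

We call $u$ a *relative entropy rule* if there is a positive distribution $q$ such that $u(p)$ is always a positive multiple of $\log(p/q)$ in $\mathcal T^*$. Such a rule minimizes $D(p\|q)$ under the constraints. For uniform $q$ this is Jaynes' principle.

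**LME-EM:** Start from a positive $r_0$ with marginal $\tilde p$, and repeat the following.

M step, compute $p_j=M(r_j)$;

E step, compute $r_{j+1}=E(p_j)$.

We call a rule *convergent* if the residual of $p_j$ tends to zero for every problem and every run whose iterates all exist. This corresponds to the conclusion in [12] that limit points are feasible. It does not assert that the limit point is unique. The residual equals $\mathbb E_{r_j}f-\mathbb E_{r_{j+1}}f$.

Define $(Q_pk)(x)=k(x)-p(x|y)k(y)$, and put $k_j=r_j-p_j\in\mathcal N$. Direct expansion gives, for any rule,

$$r_j-r_{j+1}=Q_{p_j}k_j, \tag{3}$$

$$D(r_j\|p_j)-D(r_{j+1}\|p_{j+1})=D(r_j\|r_{j+1})+D(p_{j+1}\|p_j)+\Big\langle\log\frac{p_{j+1}}{p_j},k_{j+1}\Big\rangle. \tag{4}$$

For a relative entropy rule the last term vanishes by (2). Summing and applying Pinsker's inequality gives the classical fact that these rules are convergent.

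A problem is *well specified*, with *truth* $p^*$, if $M(p^*)=p^*$ and $\tilde p=p^*_Y$. To linearize there, let $F_pk=k/p$ be the Fisher metric, for which $Q_p$ is the orthogonal projection onto $\mathcal E$. By the implicit function theorem, $M$ is locally defined and $C^1$ jointly in $r$ and $\mathcal N$ near any solution of (2). Its derivative is $I-R_p$, where $p=M(r)$ and $R_pz\in\mathcal N$ is determined by

$$\langle K_pR_pz,k\rangle=\langle K_pz,k\rangle\quad\text{for all }k\in\mathcal N.$$

The derivative of $E$ at $p^*$ is $Q_{p^*}$. Dropping subscripts, the iteration $S=E\circ M$ on $p^*+\mathcal E$ therefore has Jacobian

$$J=I-QR|_{\mathcal E} \tag{5}$$

at the truth. We call a rule *stable* if $J$ has spectral radius at most one for every well-specified problem and truth.

If $I-J$ is invertible, then the tangent space $\ker R$ of the model meets $\mathcal E$ only at zero, so the truth is locally identifiable from $Y$. This holds in the counterexamples of Theorems 1 and 2.

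## 4 Stability

The E step projects in the Fisher metric, while the M step projects according to $K$. The following lemma, in the spirit of Čencov's uniqueness theorem [1], shows that a weak agreement between them already determines the rule.

Call $p$ *generic* if $F_p^{-1}u(p)$ has no zero entry. Its entry at $x$ is $p(x)\langle u(p),\delta_x-p\rangle$, which vanishes at most once on each line through $\delta_x$. Hence generic points form an open dense set.

**Lemma 1:** Let $n\ge4$. If $u$ is not a relative entropy rule, then at some generic point there is a pair $i,j$ for which $u$, $Fd_{ij}$ and $Kd_{ij}$ are linearly independent.

**Proof:** Suppose not. At a generic point we then have $Kd_{ij}\equiv c_{ij}Fd_{ij}$ modulo $u$. Since $d_{ij}+d_{jl}+d_{li}=0$, the vector $c_{ij}d_{ij}+c_{jl}d_{jl}+c_{li}d_{li}$ is a multiple of $F^{-1}u$. It has a zero entry, so it vanishes. Thus all the $c_{ij}$ agree, and

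$$\langle Kz,k\rangle=c\,\langle Fz,k\rangle\quad\text{for all }z,k\in\mathcal T\text{ with }\langle u,k\rangle=0. \tag{6}$$

Taking $z=k$ gives a formula for $c$. It shows that (6) extends to all of $\{u\ne0\}$, with $c$ continuous and positive.

Use $\ell=\log p\in\mathcal T^*\cong\mathbb R^{n-1}$ as the coordinate. Then (6) reads $du=c\,d\ell+u\,\alpha$ for a scalar one-form $\alpha$. Choose linear coordinates and a small box on which $u_1\ne0$. With $v_a=u_a/u_1$ and $\gamma=c/u_1$, we get

$$dv_a=\gamma\,(d\ell_a-v_a\,d\ell_1),\qquad a=2,\dots,n-1.$$

So $v_a$ and $\gamma=\partial_av_a$ depend only on $\ell_1$ and $\ell_a$. There are at least two choices of $a$, so $\gamma$ depends only on $\ell_1$. Hence $v_a=\gamma(\ell_1)\ell_a+b_a(\ell_1)$, and $\gamma$ is $C^1$. The equation $\partial_1v_a=-\gamma v_a$ now gives $\gamma'=-\gamma^2$. Therefore

$$d(1/\gamma)=d\ell_1,\qquad d(v_a/\gamma)=d\ell_a,$$

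which says that $\ell-u/c$ is locally constant. Since $u$ has at most one zero, $\{u\ne0\}$ is connected. Thus $u=c\log(p/q)$ there, for a fixed $q$. This formula also forces $u(q)=0$, so $u$ is a relative entropy rule. ∎

**Theorem 1:** For $n\ge4$, a rule is stable if and only if it is a relative entropy rule. Every other rule has a well-specified problem, with just two outcomes merged, whose truth is a repelling fixed point.

**Proof:** A relative entropy rule makes the same selections as $u=\log(p/q)$, for which $K=F$. Then $J=Q(I-R)|_{\mathcal E}$ is a product of orthogonal projections, and has norm at most one.

For any other rule, take $p^*$ and $d=d_{ij}$ from Lemma 1. Choose $k\in\mathcal T$ with

$$\langle u,k\rangle=0,\qquad\langle Fd,k\rangle=1,\qquad\langle Kd,k\rangle=-1.$$

Merge $i$ and $j$, and set $\mathcal N=\mathbb Rk$ and $\tilde p=p^*_Y$. The problem is well specified, $\mathcal E=\mathbb Rd$, and

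$$J=1-\frac{\langle Kd,k\rangle\langle Fd,k\rangle}{\langle Kk,k\rangle\langle Fd,d\rangle}. \tag{7}$$

Hence $J>1$. ∎

The instability persists if the M step is only partly carried out, as with the nested iterative scaling of [12]. Parametrize models by their feature means $m$. Let a $C^1$ solver return $\Phi(m,m')$ when started at $m$ with target $m'$. Assume that $\Phi(m,m)=m$ and that $C=\partial_1\Phi$ has spectral radius below one at the truth.

In these coordinates the exact iteration has a Jacobian $J'$ with $\det(I-J')=1-J<0$, by Sylvester's determinant identity. The inexact iteration has Jacobian $J''=C+(I-C)J'$. Since $\det(I-J'')=\det(I-C)\det(I-J')<0$, it has a real eigenvalue above one.

## 5 Convergence

A run repelled by the truth could still settle at another feasible point. With six outcomes we can prevent it from settling at all.

**Theorem 2:** For $n\ge6$, a rule is convergent if and only if it is a relative entropy rule. For every other rule there are a rational distribution $p^*$ and a partition merging just three outcomes with the following property. For every sufficiently large $m$ and every neighborhood of $p^*$, some well-specified problem with this truth and partition has a run of least period $m$ in that neighborhood.

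**Proof:** Relative entropy rules are convergent by (4). Conversely, if $p_j$ is feasible then $p_{j+1}=p_j$, so the residual never vanishes on a cycle of least period $m\ge2$. It suffices to construct the cycles. The mechanism is resonance at a root of unity, familiar from Neimark–Sacker bifurcations [9]. Since $S$ is only $C^1$, we use topological degree.

*Choosing the block.* Take $p^*$ and $d=d_{ij}$ from Lemma 1. Its conditions are open, so we may take $p^*$ rational. For $l\ne i,j$, let $\mathcal E_l=\operatorname{span}(d,d_{il})$.

For $l\ne l'$, the vectors $d,d_{il},d_{il'},F^{-1}u$ are independent, because the last has full support. So $Kd\in F\mathcal E_l+\mathbb Ru$ for at most one $l$; two such values would put $Kd$ in the span of $Fd$ and $u$. Likewise $u\in K\mathcal E_l$ for at most one $l$. Choose $l$ avoiding both events and merge $\{i,j,l\}$, so that $\mathcal E=\mathcal E_l$.

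Let $U=\{k\in\mathcal T:\langle u,k\rangle=0\}$. Every plane $\mathcal N\subset U$ gives a well-specified problem with truth $p^*$. For an $F$-orthonormal basis $e_1,e_2$ of $\mathcal E$, define $a,b:U\to\mathbb R^2$ by

$$a_i(k)=\langle Fe_i,k\rangle,\qquad b_i(k)=\langle Ke_i,k\rangle.$$

Both maps are onto, since $u\notin F\mathcal E$ and $u\notin K\mathcal E$. The map $b$ is nonzero on $\ker a$, since $K\mathcal E\not\subset F\mathcal E+\mathbb Ru$. Finally, $\dim\ker a=n-4\ge2$. This is where six outcomes are needed.

*Choosing the features.* Take independent $k_1^0,k_2^0\in\ker a$ whose images span $b(\ker a)$. Take $h_1,h_2\in U$ with $a_i(h_j)=\delta_{ij}$. For a small $2\times2$ matrix $A$, let $\mathcal N$ be spanned by

$$k_j=k_j^0+A_{1j}h_1+A_{2j}h_2,\qquad j=1,2.$$

Put $B_{ij}=b_i(k_j)$ and $\Gamma_{ij}=\langle Kk_j,k_i\rangle$, with values $B_0,\Gamma_0$ at $A=0$. By (5),

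$$J=I-W,\qquad W=A\Gamma^{-1}B^{\mathsf T},$$

and $W$ is analytic in $A$. The linear part of $\operatorname{tr}W$ is $\operatorname{tr}(A\Gamma_0^{-1}B_0^{\mathsf T})$, which is nonzero. So $\{\operatorname{tr}W=0\}$ is a smooth hypersurface near $0$.

We claim that $\det W=\det A\det B/\det\Gamma$ takes both signs on this hypersurface, arbitrarily near $0$. It is enough that its leading homogeneous part take both signs on the tangent hyperplane.

If $B_0$ has rank two, the leading part is a nonzero multiple of $\det A$. This quadratic form has signature $(2,2)$, so it takes both signs on every hyperplane.

If $B_0$ has rank one, choose the bases so that $B_0=\operatorname{diag}(1,0)$. Then $b_2$ vanishes on $\ker a$. Thus $b_2=c_1a_1+c_2a_2$, where $(c_1,c_2)\ne0$ because $b$ is onto. The leading part is now a nonzero multiple of

$$(c_1A_{12}+c_2A_{22})\det A.$$

The tangent hyperplane is $(A\Gamma_0^{-1})_{11}=0$. Positive definiteness gives $(\Gamma_0^{-1})_{11}>0$, so $A_{12},A_{21},A_{22}$ are free coordinates on it. Neither factor vanishes identically there. Their product is a nonzero cubic form, so it takes both signs. This proves the claim.

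Use $t=\operatorname{tr}W$ as one of four analytic coordinates near $A=0$. In the other three, join two points of opposite sign by a segment. We obtain an analytic family $W(t,s)$, for small $|t|$ and $0\le s\le1$, with

$$\operatorname{tr}W(t,s)=t,\qquad\det W(0,0)<0<\det W(0,1).$$

Let $\tau=2-2\cos(2\pi/m)$. For large $m$, the analytic function $\det W(\tau,s)-\tau$ has opposite signs at the endpoints. It therefore changes sign at some isolated zero $s_0$. At $\sigma_0=(\tau,s_0)$, the map $(\operatorname{tr}W,\det W)$ takes the value $(\tau,\tau)$ with local degree $\pm1$. There $\operatorname{tr}J=2-\tau$ and $\det J=1$, so $J$ has eigenvalues $e^{\pm2\pi i/m}$.

*Closing the orbit.* For $\sigma=(t,s)$ near $\sigma_0$, let $\lambda(\sigma)$ be the eigenvalue of $J_\sigma$ in the upper half-plane. It is related to $(\operatorname{tr}W,\det W)$ by a local diffeomorphism. Hence $\lambda(\sigma)^m-1$ has an isolated zero of degree $\pm1$ at $\sigma_0$.

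Fix $z\ne0$ in $\mathcal E$. Let $\Lambda_\sigma:\mathbb C\to\mathcal E$ be the real-linear isomorphism with $1\mapsto z$ and $\lambda(\sigma)\mapsto J_\sigma z$. It is continuous in $\sigma$, and by the Cayley–Hamilton theorem,

$$(J_\sigma^m-I)z=\Lambda_\sigma\big(\lambda(\sigma)^m-1\big).$$

So the left side has degree $\pm1$ on a small closed disc about $\sigma_0$. Shrink the disc so that $(J_\sigma^j-I)z\ne0$ on it for $0<j<m$. As $\varepsilon\to0$,

$$\varepsilon^{-1}\big[S_\sigma^j(p^*+\varepsilon z)-(p^*+\varepsilon z)\big]\longrightarrow(J_\sigma^j-I)z,\qquad1\le j\le m,$$

uniformly on the disc. For small $\varepsilon$, the left side has no zero when $j<m$. When $j=m$ it has a zero, by invariance of degree. At that parameter, $p^*+\varepsilon z$ has least period $m$. Its orbit lies within $O(\varepsilon)$ of $p^*$. ∎

## 6 Convergence on Fewer Outcomes

We now show that both thresholds are sharp, by perturbing relative entropy near one point. Let $p^\circ$ be the uniform distribution. Fix $w\in\mathbb R^n$ with coordinates linearly independent over $\mathbb Q$. The hardest case needs a fact about ordinary likelihoods.

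**Lemma 2:** Let $n=5$, $N=2$ and $w\in\mathcal F$. Let there be three blocks, with data distribution $t$, where zeros are allowed. For $h\in\mathcal F$ modulo constants, put $p_h\propto e^h$ and $L(h)=\sum_yt_y\log p_h(y)$. If $0$ is a critical point of $L$, then it is isolated and the Hessian there is nonzero.

**Proof:** The critical points are the solutions of

$$\sum_y\big(t_y-p_h(y)\big)\,\mathbb E_{p_h}[g|y]=0\quad\text{for all }g\in\mathcal F. \tag{8}$$

Put $\kappa=t-p^\circ_Y$. Taking $h=0$ and $g=w$ shows that $\kappa$ is not a nonzero multiple of a nonzero rational vector. Hence no $t_y$ equals one, and either $\kappa=0$ or all three entries of $\kappa$ are nonzero.

The Hessian at $0$ is the quadratic form $\beta(g,g)-\operatorname{Var}\mathbb E[g|Y]$, where $\beta(g,g')=\sum_y\kappa_y\operatorname{Cov}(g,g'|y)$. If $\kappa=0$, it is negative at $w$. Otherwise $\beta$ is nondegenerate on the two-dimensional space of functions modulo functions of $Y$. By (8), the conditional means of $\mathcal F$ lie in a plane, so some nonzero $g\in\mathcal F$ has $\mathbb E[g|Y]=0$. A zero Hessian would give $\beta(g,g)=\beta(g,w)=0<\beta(w,w)$, contradicting nondegeneracy.

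Suppose $0$ is not isolated. Some partial derivative of $L$ has nonzero gradient at $0$, so its zero set is locally an analytic arc. Critical points accumulate on this arc. The whole arc is therefore critical, and $L$ is constant on it.

At each point of the arc, some nonzero $g\in\mathcal F$ has $\mathbb E_{p_h}[g|Y]=0$. If the marginal of $p_h$ differs from $t$, this follows from (8). If it equals $t$, then $L$ is maximal, so the marginal equals $t$ along the whole arc. In that case we take $g$ to be the centered tangent direction.

*Blocks $\{1,2,3\},\{4\},\{5\}$.* Here $g(4)=g(5)=0$. Since $w(4)\ne w(5)$, this fixes $g$ up to scale, and $\mathcal F=\operatorname{span}(1,w,g)$. The function $g$ takes both signs. So the equation $\sum_xg(x)e^{\alpha w(x)+\xi g(x)}=0$ defines an analytic graph $\xi(\alpha)$ over all of $\mathbb R$. This graph contains the arc, so $L$ is constant on it. But $p_h(4)/p_h(5)$ takes every positive value on the graph, and at least one singleton has positive data mass. Thus $L$ is unbounded below there, a contradiction.

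*Blocks $y_1=\{1,2\}$, $y_2=\{3,4\}$, $y_3=\{5\}$.* Normalize all functions, including $w$, to vanish at $5$. They form a plane $\mathcal F_0$ with a basis $w,g_0$.

First, the arc is not straight. Otherwise $L(sh)$ would be constant in $s\in\mathbb R$ for some $h\ne0$. Every block with positive data mass would then contain both a maximizer and a minimizer of $h$. These blocks must be the two pairs, which then have equal probability under $p_{sh}$. Constancy of $L$ would make $e^{sh(1)}+e^{sh(2)}$ constant, which is impossible.

It follows that the odds $\rho_1=e^{h(1)-h(2)}$ and $\rho_2=e^{h(3)-h(4)}$ are both nonconstant on the arc. Near $0$ we can write $g=g_0+\tau w$, where $\tau=-\mathbb E[g_0|y_1]/\mathbb E[w|y_1]$ is analytic. If $\tau$ were constant, the odds would be constant on a pair where $g\ne0$. So we may use $\tau$ as the parameter of a subarc. Then $\rho_1=-g(2)/g(1)$ and $\rho_2=-g(4)/g(3)$ are rational functions of $\tau$. So are the means $\bar w_i=\mathbb E[w|y_i]$.

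The functionals $h(1)-h(2)$ and $h(3)-h(4)$ are independent on $\mathcal F_0$. Otherwise $\log\rho_1=c\log\rho_2$ with the irrational constant $c=(w(1)-w(2))/(w(3)-w(4))$. This is impossible for nonconstant rational functions, whose logarithmic derivatives have integer residues. Therefore $h$ is linear in $\log\rho_1,\log\rho_2$, and $dh/d\tau$ is rational.

Let $P_i=p_h(y_i)/p_h(5)$ and $\mu=t_1\bar w_1+t_2\bar w_2$. Each $P_i$ has a rational logarithmic derivative. Equation (8), applied to $w$, reads

$$(\bar w_1-\mu)P_1+(\bar w_2-\mu)P_2=\mu. \tag{9}$$

Each of $\bar w_1-\mu$, $\bar w_2-\mu$ and $\mu$ has the form $c_1\bar w_1+c_2\bar w_2$ with constants $(c_1,c_2)\ne0$. None vanishes identically. Indeed, since $\mathbb E[g_0|y_i]=-\tau\bar w_i$, vanishing would give $c_1\mathbb E[\,\cdot\,|y_1]+c_2\mathbb E[\,\cdot\,|y_2]=0$ on $\mathcal F_0$. Differentiating in $\tau$ would then contradict the independence just proved.

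Dividing (9) by $\mu$ gives $Z_1+Z_2=1$, where each $\alpha_i=Z_i'/Z_i$ is rational. Differentiation gives $\alpha_1Z_1+\alpha_2Z_2=0$. If $\alpha_1\ne\alpha_2$, these two equations show that the $Z_i$ are rational. If $\alpha_1=\alpha_2$, both are zero and the $Z_i$ are constant. Thus the $P_i$, and hence all the $e^{h(x)}$, are rational in $\tau$.

Consequently $dh/d\tau=\sum_z\nu_z/(\tau-z)$, a finite sum whose residues $\nu_z$ are integer vectors in $\mathcal F_0$. They span $\mathcal F_0$, because the arc is not straight. So $w$ lies in a rational plane, contrary to its choice. ∎

**Theorem 3:** For $3\le n\le5$, there is an entropy, smooth on positive distributions and with negative definite Hessian, whose rule is convergent but is not a relative entropy rule. All its M steps on positive data exist. For $n=3$ it can also be chosen stable.

**Proof:** Let $q\propto e^{-w}$, and let $\mathcal B$ be a closed ball of small radius $\rho$ about $p^\circ$ that excludes $q$. Take a smooth $\chi$ supported in $\mathcal B$, with $\nabla\chi(p^\circ)$ independent of $w$ in $\mathcal T^*$. Put

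$$H(p)=-D(p\|q)-\varepsilon\chi(p),\qquad u=\log(p/q)+v,\qquad v=\varepsilon\nabla\chi.$$

For small $\varepsilon>0$ the Hessian is negative definite. The M steps exist because $H$ has infinite inward slope at the boundary. Since $u(q)=0$ and $u(p^\circ)$ is not parallel to $w$, this is not a relative entropy rule. By (2), its selection agrees with the unperturbed one whenever either lies outside $\mathcal B$.

The triples (partition, $\mathcal N$, $\tilde p$) form a compact space if $\tilde p$ may have zeros. We show that each triple has a neighborhood on which the residual of every run tends to zero, whenever $\rho$ and $\delta=\|v\|_{C^4}$ are below thresholds depending on the triple. A finite cover then proves convergence. The cases below refer to the central triple, and each excludes the earlier ones. Constants are uniform on its neighborhood.

*Case 1: $w\notin\mathcal F$, or $p^\circ$ is infeasible, or $Q_{p^\circ}$ is injective on $\mathcal N$.* There is a fixed ball $\mathcal B'$ about $p^\circ$ such that

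$$p_j\in\mathcal B'\quad\Longrightarrow\quad\|k_j\|\le C\|r_{j+1}-r_j\|.$$

In the first situation no $p_j$ lies in $\mathcal B'$. In the second, the residual is bounded away from zero there. In the third, the bound follows from (3).

Take $\rho$ below half the radius of $\mathcal B'$, and put $\sigma_j=\|r_{j+1}-r_j\|+\|p_{j+1}-p_j\|$. The last term of (4) equals $-\langle v(p_{j+1})-v(p_j),k_{j+1}\rangle$. If it is nonzero, then either $p_j\in\mathcal B'$ or $\sigma_j$ is bounded below. In both cases $\|k_{j+1}\|\le\|k_j\|+\sigma_j\le C\sigma_j$, so this term is $O(\delta\sigma_j^2)$. By Pinsker's inequality, the right side of (4) is at least $(\frac14-C\delta)\sigma_j^2$. Hence $\sigma_j\to0$.

This case includes $N=0$ and $\mathcal N=0$. It also includes all partitions with at most two blocks. Indeed, a vector in $\mathcal T\cap\ker Q_{p^\circ}$ is constant on blocks. With at most two blocks it is a multiple of a rational vector, so it annihilates $w$ only if it is zero.

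*Case 2: $\mathcal N=\mathbb Rk$, with $\|k\|=1$.* At the central triple $k$ is constant on blocks, so $\|k_Y\|$ is bounded below nearby. Write $p=M(r)=r+sk$ and $r'=E(p)$. The sign of $s$ is opposite to that of $\langle u(r),k\rangle$. If $s=0$ the run is constant, so we may assume $s>0$. Using $\langle u(p),k\rangle=0$ and $\|r'-p\|=s\|k_Y\|$, we obtain

$$\langle u(r'),k\rangle=-\frac1s\sum_y\big(p(y)-\tilde p(y)\big)\log\frac{p(y)}{\tilde p(y)}+\langle v(r')-v(p),k\rangle\le-s\|k_Y\|^2+C\delta s\|k_Y\|<0.$$

Thus $s$ stays positive throughout the run, and $\langle\log r_j,k\rangle$ is bounded above. Also $s\le2$, and

$$s\,\langle\log(r'/r),k\rangle=D(r\|r')+\sum_yp(y)D\big(p(\cdot|y)\,\|\,r(\cdot|y)\big)\ge D(r\|r').$$

Therefore $\sum_jD(r_j\|r_{j+1})<\infty$.

*Case 3: $N=1$ or $\dim\mathcal E\le1$.* If $\mathcal E=0$, there is nothing to prove. Otherwise the iteration is a map $\phi$ of a bounded interval. For $N=1$ we use the feature mean as coordinate. For a single merged pair $y=\{1,2\}$ we use $r(1)$. When $K_p=F_p$, the derivative is respectively

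$$\frac{\sum_y\tilde p(y)\operatorname{Var}_p(f|y)}{\operatorname{Var}_pf}\qquad\text{or}\qquad\tilde p(y)p(1|y)p(2|y)\,\langle F_pd_{12},(I-R_p)d_{12}\rangle.$$

Both are nonnegative. Now $K_p-F_p$ is $O(\delta)$ on $\mathcal B$ and zero elsewhere, so $\phi'\ge-\frac12$ for small $\delta$. Thus $\phi(z)+z/2$ is nondecreasing. It follows that $\phi$ extends continuously to the closed interval and has no point of least period two. By Coppel's theorem [2], every orbit of a continuous self-map of a compact interval without such points converges.

*Case 4: all remaining triples.* Now $N\ge2$, $\dim\mathcal N\ge2$, $\dim\mathcal E\ge2$, and there are at least three blocks. Since $n\le5$, we have $n=5$, $N=2$, and exactly three blocks. Also $w\in\mathcal F$ and $p^\circ$ is feasible, so Lemma 2 applies to the central triple.

Choose the features continuously on the neighborhood, and use their mean $m\in\mathbb R^2$ as the state. Let $\pi_m\propto qe^{\theta(m)\cdot f}$ be the unperturbed selection, and $L(m)$ its log-likelihood. Write the perturbed iteration as

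$$m'=m+\Delta(m),\qquad\Delta=\Delta_0+\zeta,\qquad\Delta_0=\nabla_\theta L.$$

The function $\zeta$ vanishes unless $\pi_m\in\mathcal B$. By the implicit function theorem, $\|\zeta\|_{C^3}=o(1)$ as $\delta\to0$. Jensen's inequality within each block gives

$$L(m')-L(m)\ge D(\pi_{m'}\|\pi_m)-\big(\theta(m')-\theta(m)\big)\cdot\zeta(m). \tag{10}$$

We will cancel the last term by correcting $L$. Let $m^\circ$ be the mean of $p^\circ$ for the central triple. By Lemma 2, it is an isolated zero of the central $\Delta_0$, and some component of $\Delta_0$ has nonzero gradient there. Let $\eta$ be the same component of $\Delta$. Complete it to a chart $(\xi,\eta)$ by a fixed linear function $\xi$ of $m-m^\circ$. For nearby triples and small $\delta$, these charts cover a fixed rectangle about the origin, with uniform $C^3$ bounds on them and their inverses.

Write the one-form $\omega=\zeta\cdot d\theta$ as $a\,d\xi+b\,d\eta$, and set

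$$G_1(\xi,\eta)=\int_0^\xi a(s,0)\,ds+\eta\,b(\xi,0).$$

Then $\|G_1\|_{C^2}=o(1)$, and $dG_1=\omega$ at all points with $\eta=0$. Hence $|dG_1-\omega|\le o(1)|\eta|\le o(1)|\Delta|$.

Multiply $G_1$ by a fixed smooth cutoff equal to one near $m^\circ$, and call the product $G$. Choose the support of the cutoff inside the charts and free of other zeros of the central $\Delta_0$. After shrinking $\rho$, $\delta$ and the neighborhood, the cutoff equals one on the support of $\zeta$, and $|\Delta|$ is bounded below in its transition region. Thus everywhere

$$\|G\|_{C^2}=o(1),\qquad|dG-\omega|\le o(1)|\Delta|.$$

On the support of $\zeta$, both $m$ and $m'$ are near $m^\circ$. Taylor's theorem, (10) and Pinsker's inequality therefore give, for some $c>0$,

$$(L+G)(m')-(L+G)(m)\ge D(\pi_{m'}\|\pi_m)-o(1)|\Delta(m)|^2\ge c\,|\Delta(m)|^2.$$

Since $L+G$ is bounded above, the residual $-\Delta$ tends to zero. This completes the proof of convergence.

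Finally let $n=3$. Unless $\dim\mathcal N=\dim\mathcal E=1$, the Jacobian (5) is a projection. If the truth lies outside $\mathcal B$, the Jacobian is that of relative entropy. Otherwise it is close to the value of (7) at $p^\circ$ with $K=F$ and $\langle w,k\rangle=0$. This value lies in $[0,1)$, since $Q_{p^\circ}k\ne0$ by the last paragraph of Case 1. So the rule is stable for small $\rho$ and $\delta$. ∎

## 7 Example Revisited

In the example of Section 2, $\mathcal N$ is spanned by

$$k_1=(2,1,0,-1,-1,-1),\qquad k_2=(0,1,1,3,-2,-3).$$

Write a completion as $183r=(60-z_1-z_2,\,1+z_1,\,1+z_2,\,50,61,10)$. For quadratic entropy, the M step is the Euclidean projection $183p=183r-c_1k_1-c_2k_2$, where

$$c_1=-\frac{27z_1+51z_2}{183},\qquad c_2=\frac{11z_1+14z_2}{183}.$$

The E step rescales the first three counts to total 62. This gives

$$z\mapsto\frac{Jz}{1+a\cdot z},\qquad J=I+\frac1{11346}\begin{pmatrix}933&2169\\-741&-993\end{pmatrix},\qquad a=\frac{(59,125)}{11346}.$$

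Here $\det J=1$ and $\operatorname{tr}J=2-10/1891$. The trace is rational but not an integer, so the eigenvalues are not roots of unity. Thus $J$ is similar to an irrational rotation.

Let $b$ solve $(I-J^{\mathsf T})b=a$. In the coordinate $z/(1+b\cdot z)$, the iteration is exactly multiplication by $J$. Every sufficiently small nonzero $z$ therefore has an orbit that is dense in an ellipse around the truth. The ellipse contains no fixed point, so the residual stays bounded away from zero. With Shannon's entropy and the same features and data, (4) drives the residual to zero.

## 8 Conclusion

Among $C^1$ rules with positive definite derivative, the convergence guarantee of LME-EM characterizes minimum relative entropy on every finite space with at least six outcomes. Linear stability of the truth does so from four outcomes on, and neither number can be lowered. In particular, the guarantee fails on six or more outcomes for Burg's entropy, and for Rényi and Tsallis entropies of every positive order other than one.

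Our cycles use exact M steps, and we have not shown that they attract nearby runs. It remains open which rules admit attracting cycles on a fixed space, and whether differentiability of the rule can be weakened to continuity, as in the axiomatic treatment of [3].
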